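# A Short Proof of the Loss Bounds for Task-aware Privacy Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a user can reduce the cost of noise by encoding the data to suit the downstream task. For linear encoders, decoders and tasks, with Laplace noise and mean-squared error (MSE), Cheng, Tang and Chinchali bounded the optimal loss on both sides by a closed formula evaluated at the inner and outer radii of the data domain. Their proof optimizes the decoder and then each factor in the singular value decomposition (SVD) of the encoder. We give a short, self-contained proof of the full theorem that performs none of these matrix optimizations. The idea is to keep only the diagonal entries of the decoder-encoder product. An average over signs and the Cauchy–Schwarz inequality reduce both bounds to one quadratic in $n$ nonnegative variables, which we minimize by completing the square.

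## 1. Introduction

Local differential privacy (Kasiviswanathan et al., 2011) requires each user to randomize a record before sharing it. When the record has many attributes, some directions matter more to the recipient's task than others. Cheng, Tang and Chinchali (2022), henceforth CTC, exploit this by placing an encoder before the Laplace mechanism and a decoder after it. Their main theorem (CTC, Theorem 4.7) concerns the linear model with MSE loss. It places the optimal loss between two explicit quantities, which coincide when the convex hull of the whitened data domain is a centered ball.

The obstacle is that the noise level depends on the encoder through an $\ell_1$ diameter, which changes when the encoder's output is rotated. CTC handle this by a geometric study of rotated ellipsoids, as one step in a sequence of matrix optimizations. We show that one elementary estimate of this diameter suffices, and that the rest of the problem is scalar.

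**Contributions.** We prove the theorem with its original hypotheses and constants, for every latent dimension (Section 4). The proof treats a general domain directly, and the exact optimum for a ball follows as a special case. Beyond the spectral theorem, used once to choose coordinates, it needs only elementary convexity and Cauchy–Schwarz. Section 5 compares it with the original, and the Appendix contains the complete proofs.

**Related Work.** 1) <u>Task-aware LDP</u>. The model, the theorem and the optimal design are due to CTC. Theirs is the only earlier proof of the theorem that we know of. 2) <u>Matrix mechanisms</u>. For unbiased answers to linear queries, Li et al. (2010, Section 5.2.2 of the arXiv version) estimate sensitivity by covering an ellipsoid with an $\ell_1$ ball, and obtain an encoder built from square roots of singular values. Li and Miklau (2013) prove a singular value lower bound on the error. Comparing sensitivity with the Frobenius norm is in the spirit of these works, and averaging over signs is a classical device. 3) <u>Linear coding</u>. Joint encoder-decoder design under a power constraint was studied by Lee and Petersen (1976). Johannesson et al. (2012) reduce such a design to a convex functional of the combined filter, consisting of an estimation error and a noise penalty. Our quadratic has the same structure. 4) <u>Thresholding</u>. The minimizer of our quadratic is known: it is given by the proximity operator of the squared $\ell_1$ norm (Martins et al., 2010, Appendix F). Cavazza et al. (2018, Theorem 4) give the matrix version, for the squared nuclear norm, with the same threshold. Our contribution is the direct reduction of the privacy problem to this quadratic. The proof assumes none of the results above.

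## 2. Background and Motivating Example

### 2.1 Background

**$\epsilon$-LDP (Kasiviswanathan et al., 2011).** Fix $\epsilon>0$. A randomized map $\mathcal M$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)\in A]\le e^\epsilon\Pr[\mathcal M(x')\in A]$ for all inputs $x,x'$ and all measurable sets $A$.

**Laplace Mechanism (Dwork et al., 2006).** Let $g$ be a vector-valued function with sensitivity $\Delta=\sup_{x,x'}\|g(x)-g(x')\|_1$. Adding independent centered Laplace variables of scale $\Delta/\epsilon$ to the coordinates of $g(x)$ gives an $\epsilon$-LDP map. Each noise coordinate has variance $2\Delta^2/\epsilon^2$.

### 2.2 Motivating Example

Let $h$ be uniform on the circle of radius $\sqrt2$, so that its covariance is $I$. Take $\epsilon=4$, and suppose the task is to estimate $(5h_1,4h_2)$. The encoding $(\sqrt{a_1}h_1,\sqrt{a_2}h_2)$ requires noise of variance $a_1+a_2$. If the recipient multiplies the $i$-th noisy coordinate by $\sqrt{a_i}$, the MSE is
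$$(5-a_1)^2+(4-a_2)^2+(a_1+a_2)^2 .$$
Its minimum is $27$, attained at $a=(2,1)$.

One might hope to do better by mixing the coordinates or by sending more than two numbers. We will see that the loss of every linear design is at least some value of this same quadratic, so $27$ is optimal.

## 3. Problem Formulation

We use the linear model of CTC. A random record $x$ lies in a compact subset of $\mathbb R^n$, with mean $\mu_x$ and positive definite covariance $LL^\top$. The task is to estimate $Kx$. Put $h=L^{-1}(x-\mu_x)$ and $P=KL$, so that $\mathbb Eh=0$ and $\mathbb E[hh^\top]=I$. Let $\mathcal H$ be the compact domain of $h$, and let $\mathcal S$ be its convex hull.

A *design* consists of a latent dimension $Z\ge1$, an encoder $E\in\mathbb R^{Z\times n}$ and a decoder $D\in\mathbb R^{n\times Z}$. Its sensitivity, reconstruction and loss are
$$\Delta(E)=\max_{u,v\in\mathcal H}\|E(u-v)\|_1,\qquad \hat h=D(Eh+w),\qquad \mathcal L(E,D)=\mathbb E\|P(\hat h-h)\|_2^2 .$$
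Here $w$ is independent of $h$ and has independent centered Laplace coordinates of scale $\Delta(E)/\epsilon$. The optimal loss $\mathcal L^*$ is the infimum of $\mathcal L(E,D)$ over all designs.

**The Closed Formula.** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $P^\top P$, and write $s_i=\sqrt{\lambda_i}$. We assume $P\ne0$, since otherwise every loss is zero. For $r\ge0$, put $c=8r^2/\epsilon^2$, and let $Z'$ be the largest $k\in\{1,\dots,n\}$ with
$$(1+kc)\,s_k>c\sum_{i\le k}s_i . \tag{1}$$
The value $k=1$ always qualifies. Define
$$\mathcal L(r;\lambda_{1:n},\epsilon)=\frac{c}{1+Z'c}\Big(\sum_{i\le Z'}s_i\Big)^2+\sum_{i>Z'}\lambda_i . \tag{2}$$
These are Eqs. (12) and (13) of CTC, with the denominator cleared in the first.

## 4. Analysis

Throughout, $0\le r_{\min}\le r_{\max}$ are radii such that
$$\partial\mathcal S\subset\{u\in\mathbb R^n: r_{\min}\le\|u\|_2\le r_{\max}\}. \tag{3}$$

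**Contents.** Lemma 4.1 compares the sensitivity with the Frobenius norm. Proposition 4.2 then compares the loss with a quadratic, and Lemma 4.3 minimizes that quadratic. Theorem 4.4 is the result of CTC.

**Detailed Analysis.** For an orthogonal matrix $Q$, replace $(h,P,E,D)$ by $(Q^\top h,PQ,EQ,Q^\top D)$. This preserves the mean and covariance of $h$, condition (3), the sensitivity and the loss. We may therefore assume that
$$P^\top P=\operatorname{diag}(s_1^2,\dots,s_n^2).$$

Let $d_1,\dots,d_n\in\mathbb R^Z$ be the rows of $D$, and let $e_1,\dots,e_n\in\mathbb R^Z$ be the columns of $E$. With $\delta_{ij}$ the Kronecker delta,
$$\hat h_i-h_i=\sum_j\big(\langle d_i,e_j\rangle-\delta_{ij}\big)h_j+\langle d_i,w\rangle .$$
The summands are centered and uncorrelated, so
$$\mathcal L(E,D)=\underbrace{\sum_{i,j}s_i^2\big(\langle d_i,e_j\rangle-\delta_{ij}\big)^2}_{\text{bias term}}+\underbrace{\frac{2\Delta(E)^2}{\epsilon^2}\sum_i s_i^2\|d_i\|_2^2}_{\text{noise term}} . \tag{4}$$

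The shape of the domain enters only through the next lemma.

**Lemma 4.1 (Sensitivity and the Frobenius norm).** *Every encoder satisfies $\Delta(E)\ge2r_{\min}\|E\|_F$. Every diagonal $n\times n$ encoder satisfies $\Delta(E)\le2r_{\max}\|E\|_F$.*

The general form of the quadratic in Section 2.2 is
$$F_r(a)=\sum_{i=1}^n(s_i-a_i)^2+\frac{8r^2}{\epsilon^2}\Big(\sum_{i=1}^na_i\Big)^2,\qquad a\in[0,\infty)^n .$$

**Proposition 4.2 (Reduction to $n$ numbers).**

*(i) For any design, the numbers $a_i=s_i|\langle d_i,e_i\rangle|$ satisfy $\mathcal L(E,D)\ge F_{r_{\min}}(a)$.*

*(ii) For any $a$ with $0\le a_i\le s_i$, the design*
$$E=\operatorname{diag}\big(\sqrt{a_i}\big),\qquad D=\operatorname{diag}\big(\sqrt{a_i}/s_i\big), \tag{5}$$
*with $0/0$ read as $0$, satisfies $\mathcal L(E,D)\le F_{r_{\max}}(a)$.*

It remains to identify the minimum of $F_r$.

**Lemma 4.3 (Minimum of the quadratic).** *Let $r\ge0$, take $c$ and $Z'$ as in Section 3, and put*
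$$t=\frac{c}{1+Z'c}\sum_{i\le Z'}s_i,\qquad a_i^*(r)=\max(s_i-t,0).$$
*Then $a^*(r)$ minimizes $F_r$ on $[0,\infty)^n$, and the minimum is $\mathcal L(r;\lambda_{1:n},\epsilon)$.*

**Theorem 4.4 (Two-sided bound on the optimal loss; CTC, Theorem 4.7).** *Under condition (3),*
$$\mathcal L(r_{\min};\lambda_{1:n},\epsilon)\ \le\ \mathcal L^*\ \le\ \mathcal L(r_{\max};\lambda_{1:n},\epsilon).$$
*The design (5) with $a=a^*(r_{\max})$ has loss at most the right-hand side.*

**The Spherical Case.** If $\partial\mathcal S$ is a centered sphere of radius $r>0$, the two bounds agree. Then $\mathcal L^*$ equals (2), and the design in the theorem is optimal. Its encoder has squared singular values $a_i^*(r)$. For $i\le Z'$, their shares of the total are
$$\frac{c\,(s_i-t)}{t}=\frac{s_i}{\sum_{j\le Z'}s_j}(1+Z'c)-c ,$$
and the other shares vanish. This recovers the optimal scaling in Proposition 4.6 of CTC.

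## 5. Comparison with the Original Proof

The table lists the steps of the original proof, in CTC's numbering, and what replaces each one.

| Step in CTC | Tools used there | Treatment here |
|---|---|---|
| Optimal decoder (Prop. 4.1) | Matrix differentiation and inversion | Not needed, since (4) holds for every decoder |
| Convex hull (Lemma 4.2) | An auxiliary lemma and convex combinations | One sentence, by convexity of the norm |
| Input rotation (Prop. 4.4) | SVD of the encoder and Ruhe's trace inequality | Drop the off-diagonal squares and apply Cauchy–Schwarz |
| Output rotation (Prop. 4.5) | Tangent hyperplanes, an $n$-dimensional orthoptic theorem, Hadamard matrices, padding to a power of two | One average over signs |
| Scaling (Prop. 4.6) | Karush–Kuhn–Tucker conditions for a rational objective | Complete the square |
| General boundary (Thm. 4.7) | A rescaling lemma and an auxiliary distribution | Not needed, since both radii appear in Lemma 4.1 |

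One could also combine Lemma 4.1 with the matrix thresholding theorem of Cavazza et al. (2018). That route needs both their theorem and the factorization inequality for the nuclear norm. Keeping only the diagonal of $DE$ avoids both.

**Limitations.** As in CTC, optimality is among linear designs that use the Laplace mechanism. We do not rederive their intermediate formulas for a prescribed encoder or prescribed singular values, because the theorem does not require them.

## 6. Conclusion and Future Work

Both bounds of CTC are minima of the same quadratic $F_r$. Every design has loss at least a value of $F_{r_{\min}}$, and a diagonal design has loss at most the minimum of $F_{r_{\max}}$. Since the domain enters only through Lemma 4.1, sharper sensitivity estimates are a natural route to better bounds for domains far from a ball.

## A. Appendix

### A.1 Proof of Lemma 4.1

The compact convex set $\mathcal S$ contains $\mathbb Eh=0$, so each ray from the origin meets it in a segment from $0$ to a point of $\partial\mathcal S$. By (3), $\mathcal S$ contains the closed centered ball of radius $r_{\min}$ and lies in that of radius $r_{\max}$. Since $\|E(u-v)\|_1$ is convex in each of $u$ and $v$, it is at most $\Delta(E)$ for all $u,v\in\mathcal S$.

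For the first claim, assume $E\ne0$. The average of $\|E^\top\xi\|_2^2$ over $\xi\in\{-1,1\}^Z$ is $\|E\|_F^2$, because the cross terms cancel. Choose $\xi$ with $\|E^\top\xi\|_2\ge\|E\|_F$, and set $u=r_{\min}E^\top\xi/\|E^\top\xi\|_2$. Then $\pm u\in\mathcal S$, so
$$\Delta(E)\ge2\|Eu\|_1\ge2\langle\xi,Eu\rangle=2r_{\min}\|E^\top\xi\|_2\ge2r_{\min}\|E\|_F .$$

For diagonal $E$ and $u,v\in\mathcal H$, Cauchy–Schwarz gives
$$\|E(u-v)\|_1\le\|E\|_F\|u-v\|_2\le2r_{\max}\|E\|_F .\qquad\square$$

### A.2 Proof of Proposition 4.2

(i) In the bias term of (4), keep only the summands with $i=j$. Since $(1-z)^2\ge(1-|z|)^2$, their sum is at least $\sum_i(s_i-a_i)^2$. By Lemma 4.1 and Cauchy–Schwarz, the noise term is at least
$$\frac{8r_{\min}^2}{\epsilon^2}\Big(\sum_i\|e_i\|_2^2\Big)\Big(\sum_is_i^2\|d_i\|_2^2\Big)\ge\frac{8r_{\min}^2}{\epsilon^2}\Big(\sum_is_i\|d_i\|_2\|e_i\|_2\Big)^2\ge\frac{8r_{\min}^2}{\epsilon^2}\Big(\sum_ia_i\Big)^2 .$$

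(ii) For the design (5), the bias term equals $\sum_i(s_i-a_i)^2$, and
$$\|E\|_F^2=\sum_is_i^2\|d_i\|_2^2=\sum_ia_i .$$
By Lemma 4.1, the noise term is at most $(8r_{\max}^2/\epsilon^2)(\sum_ia_i)^2$. $\square$

### A.3 Proof of Lemma 4.3

Write $k=Z'$ and $a^*=a^*(r)$. Inequality (1) says that $s_k>t$. If $k<n$, then (1) fails at $k+1$, and cancelling $cs_{k+1}$ from both sides gives $s_{k+1}\le t$. Hence $a_i^*=s_i-t$ for $i\le k$ and $a_i^*=0$ for $i>k$. In particular,
$$c\sum_ia_i^*=(1+kc)t-kct=t .$$

For any $a\in[0,\infty)^n$, expanding $F_r$ about $a^*$ now gives
$$F_r(a)-F_r(a^*)=\|a-a^*\|_2^2+c\Big(\sum_i(a_i-a_i^*)\Big)^2+2\sum_{i>k}(t-s_i)a_i\ \ge\ 0 .$$
The minimum value is
$$F_r(a^*)=kt^2+\sum_{i>k}s_i^2+t\sum_{i\le k}(s_i-t)=t\sum_{i\le k}s_i+\sum_{i>k}\lambda_i ,$$
which is (2). $\square$

### A.4 Proof of Theorem 4.4

By Proposition 4.2(i) and Lemma 4.3, every design has loss at least $\min F_{r_{\min}}=\mathcal L(r_{\min};\lambda_{1:n},\epsilon)$. Since $0\le a_i^*(r_{\max})\le s_i$, Proposition 4.2(ii) applies to $a^*(r_{\max})$. It gives a design with loss at most $F_{r_{\max}}(a^*(r_{\max}))=\mathcal L(r_{\max};\lambda_{1:n},\epsilon)$. $\square$
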